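\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of Optimal Binary Signaling for a Two Sensor Gaussian MAC Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors observe a binary source through independent binary symmetric channels and report over a Gaussian multiple access channel (MAC), each with a binary constellation and its own power constraint. Sardellitti, Takahara and Alajaji determined the one dimensional constellations that minimize the probability of misdetecting the source. We give a short, self-contained proof of their theorem. A single Neyman--Pearson comparison reduces the joint choice of constellations and detector to maximizing a sum of two explicit functions of one variable, each monotone or unimodal, under a bound on the distance between their arguments. The decision regions of competing designs are never examined. The same argument shows that binary constellations in higher dimensions, with the same power constraints and noise variance per dimension, do no better. It also shows that orthogonal signaling is strictly worse, except when the sensors are too noisy to be of any use.
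\end{abstract}

\begin{IEEEkeywords}
Constellation design, distributed detection, error probability, multiple access channel, Neyman--Pearson lemma, power allocation.
\end{IEEEkeywords}

\section{Introduction}
A sensor network that is deployed to detect an event must pass its noisy observations to a fusion center over a noisy channel. When the sensors share that channel their signals add, and the choice of signals decides whether they reinforce or mask one another. This paper concerns the best such choice for two binary sensors.

The exact error probability of these systems is hard to optimize, so many designs rest on a surrogate. For example, \cite{zhang} uses the J-divergence, \cite{berger} the deflection, and \cite{li} the error exponent. Constellations for recovering two correlated binary sources over a Gaussian MAC are studied in \cite{weng}. For one uniform source seen by two sensors, \cite{sta23} chooses the angle between two antipodal constellations by minimizing an upper bound on the error probability, and asks whether the minimized bound is the true optimum.

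Sardellitti, Takahara and Alajaji \cite{sta24} minimized the exact error probability for one dimensional signaling and an arbitrary prior. Depending on the prior and the sensor noise, either both sensors stay silent, or both use full power, or the better sensor uses full power while the power of the other is capped at an explicit level. Their proof, the only one we know of, follows the decision boundaries of the optimal detector as the powers vary. These boundaries are roots of an exponential sum and have no closed form in general. The proof counts the roots, confines them to intervals, bounds them uniformly away from the endpoints, and raises the powers along recursively defined sequences. Detectors with three boundaries and the dependence on the first sensor's power need further arguments.

We avoid these steps by bounding all detectors at once. A detector matters only through its four probabilities of deciding~1, one for each pair of sensor bits. On the scale of Gaussian quantiles, two of these probabilities differ by at most the normalized distance between the corresponding signals. Three such inequalities bound the error probability by an explicit function of two variables, and each value of this function is achieved by a feasible design with a threshold detector. The optimal powers can then be read off.

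The quantile inequality (Lemma~\ref{shift}) is not new. It is the Gaussian case of the Neyman--Pearson lemma \cite{np}, in the form used for randomized smoothing by Cohen, Rosenfeld and Kolter \cite{cohen}, Levine, Singla and Feizi \cite{levine}, and Salman \emph{et al.} \cite{salman}. We include its short proof. From \cite{sta24} we keep the centering of the constellations, and the idea of grouping the four terms of the error probability by the bit of Sensor~2 and locating the extremum of each group \cite[Thm.~1 and Prop.~13]{sta24}. Our contribution is the reduction in Proposition~\ref{reduce}, which replaces the analysis of the boundaries. No result of \cite{sta24} is assumed.

Section~\ref{model} sets up the model and Section~\ref{summary} states the theorem, which is proved in Section~\ref{proofs}. Section~\ref{vector} applies the same proof to vector constellations. This establishes the comparison with orthogonal signaling that \cite{sta24} made by simulation, and answers the question of \cite{sta23}. Section~\ref{concl} concludes.

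\section{System Model}\label{model}
\subsection{Source and Sensors}
The source is a bit $X$ with $p_i=\Pr(X=i)$ and $0<p_1\le 1/2$. (If $p_1=0$, always deciding 0 makes no error.) Sensor $k\in\{1,2\}$ sees $X_k=X\oplus Z_k$, where $X,Z_1,Z_2$ are independent, $\Pr(Z_k=1)=\epsilon_k$, and $0<\epsilon_1\le\epsilon_2<1/2$. It sends the real number $S_k=c_{i,k}$ when $X_k=i$. Given a budget $P_k^{\max}>0$ and a weight $q_k\in(0,1)$, its constellation is \emph{feasible} if
\begin{equation}\label{power}
(1-q_k)\,c_{0,k}^2+q_k\,c_{1,k}^2\le P_k^{\max}.
\end{equation}
We write $d_k=c_{1,k}-c_{0,k}$ and $\kappa_k=\sqrt{q_k(1-q_k)}$.

The weights are left free for the following reason. In \cite{sta24} the constraint is written as $E[S_k^2]\le P_k^{\max}$, but it is evaluated, and the theorem is stated, with $q_k=p_1$. The actual mean square corresponds to $q_k=\Pr(X_k=1)=p_1(1-\epsilon_k)+p_0\epsilon_k$, which differs from $p_1$ unless $p_1=1/2$. Our proof covers both choices.

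\subsection{Channel Model}
The fusion center receives $R=S_1+S_2+Z$. The noise $Z$ is independent of $(X,Z_1,Z_2)$ and is Gaussian with mean zero, variance $\sigma^2=N_0/2>0$ and density $f_Z$. When $(X_1,X_2)=(l,m)$, the noiseless signal is $a_{lm}=c_{l,1}+c_{m,2}$. We denote the standard Gaussian density and distribution function by $\varphi$ and $\Phi$, and put $Q=1-\Phi$.

\subsection{Maximum-a-Posteriori Detection}
Let $p_{lm|i}=\Pr(X_1=l,X_2=m\mid X=i)$, and define
\begin{equation*}
w_{lm}=p_1p_{lm|1}-p_0p_{lm|0},\qquad
w(r)=\sum_{l,m}w_{lm}f_Z(r-a_{lm}).
\end{equation*}
A detector that decides 1 on a Borel set $D$ errs with probability
\begin{equation}\label{error}
p_1-\sum_{l,m}w_{lm}\Pr(a_{lm}+Z\in D)=p_1-\int_D w(r)\,dr .
\end{equation}
The maximum-a-posteriori (MAP) detector takes $D=\{w>0\}$ and so minimizes \eqref{error}. Its error probability is denoted by $P_e$.

\section{Summary of Main Results}\label{summary}
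The three cases of Table~\ref{cases} are separated by the thresholds
\begin{equation*}
\pi_1=\frac{\epsilon_1\epsilon_2}{1-\epsilon_1-\epsilon_2+2\epsilon_1\epsilon_2}
\;<\;
\pi_2=\frac{\epsilon_1(1-\epsilon_2)}{\epsilon_1+\epsilon_2-2\epsilon_1\epsilon_2}.
\end{equation*}
In Case~III, the cap on the amplitude of Sensor~2 is
\begin{equation}\label{cap}
\tilde P_2=\frac{N_0\kappa_1\kappa_2}{2\sqrt{P_1^{\max}}}
\ln\frac{(1-\epsilon_1-\epsilon_2)^2-\Lambda}{(\epsilon_2-\epsilon_1)^2-\Lambda},
\end{equation}
where $\Lambda=(p_0-p_1)^2\epsilon_1\epsilon_2(1-\epsilon_1)(1-\epsilon_2)/(p_0p_1)$. The proof will show that $\tilde P_2$ is well defined and positive.

\begin{table}[htbp]
\caption{The Three Cases and Their Optimal Amplitudes}
\label{cases}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Case & Condition & $P_1^*$ & $P_2^*$\\ \hline\hline
I & $p_1\le\pi_1$ & $0$ & $0$\\ \hline
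II & $\pi_1<p_1\le\pi_2$ & $\sqrt{P_1^{\max}}$ & $\sqrt{P_2^{\max}}$\\ \hline
III & $\pi_2<p_1\le 1/2$ & $\sqrt{P_1^{\max}}$ & $\min(\sqrt{P_2^{\max}},\tilde P_2)$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{main}
In the model of Section~\ref{model}, the minimum $P_e^*$ of $P_e$ over all feasible constellations is attained by
\begin{equation}\label{design}
c_{0,k}=-\sqrt{\frac{q_k}{1-q_k}}\,P_k^*,\qquad
c_{1,k}=\sqrt{\frac{1-q_k}{q_k}}\,P_k^*,
\end{equation}
with $P_k^*$ as in Table~\ref{cases}. In Case~I, $P_e^*=p_1$. In Cases~II and~III the following hold.
\begin{enumerate}
\item[(a)] For the design \eqref{design}, $w$ has exactly one real root $x^*$, the MAP detector decides 1 exactly when $R>x^*$, and
\begin{equation}\label{pestar}
P_e^*=p_0+\sum_{l,m}w_{lm}\,Q\Big(\frac{a_{lm}-x^*}{\sigma}\Big).
\end{equation}
\item[(b)] Every optimal design has $(d_1,d_2)=\pm(P_1^*/\kappa_1,P_2^*/\kappa_2)$.
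\item[(c)] As $N_0\to0$ with the other parameters fixed, $P_e^*$ tends to $\epsilon_1\epsilon_2+p_1(\epsilon_1+\epsilon_2-2\epsilon_1\epsilon_2)$ in Case~II and to $\epsilon_1$ in Case~III.
\end{enumerate}
\end{theorem}

For $q_1=q_2=p_1$ we have $\kappa_1\kappa_2=p_0p_1$, and Theorem~\ref{main} contains the main result of \cite[Sec.~III]{sta24}. The strict inequalities of \cite[Thms.~8 and 14--16]{sta24} follow from (b) by choosing budgets for which the better of the two designs being compared is optimal and the other is feasible. Designs with $d_1d_2<0$, which \cite{sta24} does not examine, are included here.

\section{Proof of Main Results}\label{proofs}
We first normalize the problem. Lemma~\ref{shift} and Proposition~\ref{reduce} then turn it into a maximization over two real numbers, which we solve in each case. The last two subsections prove (a)--(c).

The left side of \eqref{power} equals
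\begin{equation*}
\big((1-q_k)c_{0,k}+q_kc_{1,k}\big)^2+\kappa_k^2d_k^2 .
\end{equation*}
Hence the feasible values of $d_k$ are those with $\kappa_k|d_k|\le\sqrt{P_k^{\max}}$, and \eqref{design} realizes $d_k=P_k^*/\kappa_k$ with power $(P_k^*)^2$. Replacing $R$ by $Y=(R-a_{00})/\sigma$ gives
\begin{equation*}
Y=uX_1+vX_2+N,\qquad |u|\le U,\quad |v|\le V,
\end{equation*}
where $N$ is standard Gaussian, $u=d_1/\sigma$, $v=d_2/\sigma$, and
\begin{equation*}
U=\frac{\sqrt{P_1^{\max}}}{\sigma\kappa_1},\qquad
V=\frac{\sqrt{P_2^{\max}}}{\sigma\kappa_2}.
\end{equation*}
By \eqref{error}, deciding 1 when $Y\in A$ has error probability $p_1-G(u,v,A)$, where
\begin{equation*}
G(u,v,A)=\sum_{l,m}w_{lm}\Pr(lu+mv+N\in A)
\end{equation*}
is the \emph{gain}. The MAP detector has gain $G^*(u,v)=\max_A G(u,v,A)\ge0$, and we must maximize $G^*$. If $A$ or its complement has measure zero, the gain is $0$ or $p_1-p_0\le0$, so such sets can be ignored. We call all other Borel sets \emph{proper}.

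The coefficients are
\begin{align*}
w_{11}&=p_1(1-\epsilon_1)(1-\epsilon_2)-p_0\epsilon_1\epsilon_2,\\
w_{10}&=p_1(1-\epsilon_1)\epsilon_2-p_0\epsilon_1(1-\epsilon_2),\\
w_{01}&=p_1\epsilon_1(1-\epsilon_2)-p_0(1-\epsilon_1)\epsilon_2,\\
w_{00}&=p_1\epsilon_1\epsilon_2-p_0(1-\epsilon_1)(1-\epsilon_2).
\end{align*}
Since $p_1\le p_0$ and $\epsilon_1\le\epsilon_2<1/2$, we always have $w_{00}<0$ and $w_{01}\le0$. Also, $w_{11}>0$ exactly when $p_1>\pi_1$, and $w_{10}>0$ exactly when $p_1>\pi_2$.

\subsection{Reduction to Threshold Detectors}
Theorem~\ref{main} needs the next lemma only for $n=1$, where $e=\pm1$. The proof is the same for every $n$.

\begin{lemma}[\cite{np,cohen,levine,salman}]\label{shift}
Let $N$ be standard Gaussian in $\mathbb R^n$, let $A\subset\mathbb R^n$ be proper, and put $T(x)=\Phi^{-1}(\Pr(x+N\in A))$. Then
\begin{equation*}
T(x)-T(x')\le|x-x'|\qquad\text{for all }x,x'.
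\end{equation*}
If equality holds for some $x\ne x'$, then $T$ is affine with gradient $e=(x-x')/|x-x'|$.
\end{lemma}
\begin{IEEEproof}
Since $A$ is proper, $T$ is finite. After a translation, $x=0$ and $x'=-\delta e$ with $\delta>0$. Put $t=T(0)$ and $H=\{y:\langle e,y\rangle>-t\}$, so that $\Pr(N\in H)=\Pr(N\in A)$. The likelihood ratio of $x'+N$ to $N$ is $\rho(y)=\exp(-\delta\langle e,y\rangle-\delta^2/2)$. It is below $\rho_0=\exp(\delta t-\delta^2/2)$ exactly on $H$, so $(\mathbf 1_A-\mathbf 1_H)(\rho-\rho_0)\ge0$ everywhere. Integrating against the law of $N$ gives
\begin{equation*}
\Pr(x'+N\in A)\ge\Pr(x'+N\in H)=\Phi(t-\delta),
\end{equation*}
that is, $T(x')\ge t-\delta$. Equality forces $A=H$ up to a null set, and then $T(z)=t+\langle e,z\rangle$ for all $z$.
\end{IEEEproof}

For $m\in\{0,1\}$, define
\begin{align*}
g_m(t)&=w_{1m}\Phi(t)+w_{0m}\Phi(t-U),\\
F(t_0,t_1)&=g_0(t_0)+g_1(t_1).
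\end{align*}

\begin{proposition}\label{reduce}
\emph{(i)} Let $|u|\le U$ and $|v|\le V$, let $A$ be proper, and put $t_m=T(u+mv)$. Then $|t_1-t_0|\le V$ and
\begin{equation*}
G(u,v,A)\le F(t_0,t_1),
\end{equation*}
with equality only if $T(u)-T(0)=U$.

\emph{(ii)} For all real $t_0,t_1$,
\begin{equation*}
F(t_0,t_1)=G\big(U,\,t_1-t_0,\,(U-t_0,\infty)\big).
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{shift} gives $|t_1-t_0|\le V$ and $T(mv)\ge t_m-U$ for $m=0,1$. Since
\begin{equation*}
G(u,v,A)=\sum_m\big[w_{1m}\Phi(t_m)+w_{0m}\Phi(T(mv))\big]
\end{equation*}
with $w_{00}<0$ and $w_{01}\le0$, part (i) follows. In (ii), the detector decides 1 with probability $\Phi(t_m-(1-l)U)$ when the sensor bits are $(l,m)$.
\end{IEEEproof}

In Cases~II and~III we will find $V^*\in(0,V]$ with the following property.
\begin{itemize}
\item[(P)] Whenever $t_1-t_0\le V$, there is a $t$ with $F(t_0,t_1)\le F(t,t+V^*)$, and the inequality is strict if $t_1-t_0\ne V^*$.
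\end{itemize}
Proposition~\ref{reduce} then gives, for all feasible $(u,v)$ and proper $A$,
\begin{equation}\label{chain}
G(u,v,A)\le F(t_0,t_1)\le F(t,t+V^*)\le G^*(U,V^*).
\end{equation}
Thus $(U,V^*)$ is optimal, and the optimal amplitudes are $P_1^*=\sqrt{P_1^{\max}}$ and $P_2^*=\sigma\kappa_2V^*$. To verify (P) we need only the derivative
\begin{equation}\label{slope}
g_m'(t)=\varphi(t)h_m(t),\qquad h_m(t)=w_{1m}+w_{0m}e^{Ut-U^2/2}.
\end{equation}

\subsection{Case I: $p_1\le\pi_1$}
No $w_{lm}$ is positive, so no detector has positive gain. Every design, including the silent one, has $P_e=p_1$.

\subsection{Case II: $\pi_1<p_1\le\pi_2$}
Here $w_{10}\le0$ and $w_{00}<0$, so $g_0$ is strictly decreasing. Lowering $t_0$ to $t_1-V$ proves (P) with $V^*=V$.

\subsection{Case III: $\pi_2<p_1\le1/2$}
Here $w_{10},w_{11}>0$. This case requires $\epsilon_1<\epsilon_2$, so $w_{01}<0$. By \eqref{slope}, each $g_m$ strictly increases up to the point
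\begin{equation*}
\tau_m=\frac U2+\frac1U\ln\frac{w_{1m}}{-w_{0m}}
\end{equation*}
and strictly decreases after it. The separation of the two peaks is
\begin{equation*}
\tilde V=\tau_1-\tau_0=\frac1U\ln\frac{w_{11}w_{00}}{w_{10}w_{01}} .
\end{equation*}
The identity $(p_1a-p_0b)(p_0a-p_1b)=p_0p_1(a-b)^2-(p_0-p_1)^2ab$, with $(a,b)=(p_{1m|1},p_{1m|0})$, yields
\begin{align*}
-w_{11}w_{00}&=p_0p_1\big[(1-\epsilon_1-\epsilon_2)^2-\Lambda\big],\\
-w_{10}w_{01}&=p_0p_1\big[(\epsilon_2-\epsilon_1)^2-\Lambda\big].
\end{align*}
Both quantities are positive, and the first is larger because $\epsilon_2<1/2$. Hence $\tilde V>0$, and $\sigma\kappa_2\tilde V$ is the number $\tilde P_2$ in \eqref{cap}.

Put $V^*=\min(V,\tilde V)$. Given $t_1-t_0\le V$, move $(t_0,t_1)$ along the straight segment to $(\tau_0,\tau_1)$. Each coordinate that moves approaches its own peak, so $F$ strictly increases during the motion. The difference of the coordinates starts at or below $V$ and ends at $\tilde V$. It therefore equals $V^*$ at some point: at the end if $\tilde V\le V$, and by continuity otherwise. Stopping at the first such point proves (P).

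This establishes Table~\ref{cases} and the optimality of \eqref{design}.

\subsection{The Decision Boundary and Uniqueness}
Consider the design $(U,V^*)$ in Case~II or~III. At $Y=U-t$, the function $w$ is a positive multiple of $g_0'(t)+g_1'(t+V^*)$. Dividing by $\varphi(t+V^*)$, we see that it has the sign of
\begin{equation*}
W(t)=e^{V^*t+(V^*)^2/2}\,h_0(t)+h_1(t+V^*).
\end{equation*}
We have $W(-\infty)=w_{11}>0$ and $W(+\infty)=-\infty$. Since $h_0$ is strictly decreasing and $h_1$ is nonincreasing, $W$ is strictly decreasing on the interval where $h_0\le0$. In Case~II this is the whole line. In Case~III it is $[\tau_0,\infty)$, and for $t<\tau_0$ both terms of $W$ are positive because $t+V^*<\tau_1$. So $W$ has exactly one zero, at which it changes from positive to negative. Taking $D=(x^*,\infty)$ in \eqref{error} and using $\sum w_{lm}=p_1-p_0$ gives \eqref{pestar}. This proves (a), and also shows that $G^*(U,V^*)>0$.

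Now let $(u,v)$ be any optimal design and let $A$ be its MAP region. The gain is positive, so $A$ is proper, and equality holds throughout \eqref{chain}. By Proposition~\ref{reduce}(i) and (P),
\begin{equation*}
T(u)-T(0)=U,\qquad T(u+v)-T(u)=V^*.
\end{equation*}
Since $|u|\le U$, Lemma~\ref{shift} shows that $|u|=U$ and that $T$ is affine with gradient $u/U$. Hence
\begin{equation}\label{rigid}
|u|=U,\qquad\langle u,v\rangle=UV^*.
\end{equation}
For real $u$ and $v$ this says $(u,v)=\pm(U,V^*)$, which is (b).

\subsection{High SNR Behaviour}
As $N_0\to0$, both $U$ and $V$ tend to infinity. No gain exceeds the sum of the positive $w_{lm}$, and by Proposition~\ref{reduce}(ii) every value $F(t_0,t_1)$ with $|t_1-t_0|\le V$ is achievable. In Case~II, take $t_1=-t_0=\min(U,V)/2$. Then $F\to w_{11}$, so
\begin{equation*}
P_e^*\to p_1-w_{11}=\epsilon_1\epsilon_2+p_1(\epsilon_1+\epsilon_2-2\epsilon_1\epsilon_2).
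\end{equation*}
In Case~III, take $t_0=t_1=U/2$. Then $F\to w_{10}+w_{11}=p_1-\epsilon_1$, so $P_e^*\to\epsilon_1$. This proves (c) and completes the proof of Theorem~\ref{main}.\hfill$\blacksquare$

\section{Comparison to Orthogonal and Rotated Signaling}\label{vector}
Let the points $c_{i,k}$ now lie in $\mathbb R^n$, with squared Euclidean norms in \eqref{power}. Let $Z$ have $n$ independent centered Gaussian coordinates of variance $N_0/2$. The symbols $P_e^*$ and $P_k^*$ keep their one dimensional values.

\begin{corollary}\label{cor}
For every $n\ge1$, the minimum error probability over feasible binary constellations in $\mathbb R^n$ is $P_e^*$. In Cases~II and~III, a feasible design is optimal if and only if
\begin{equation}\label{criterion}
|d_1|=\frac{P_1^*}{\kappa_1},\qquad
\langle d_1,d_2\rangle=\frac{P_1^*P_2^*}{\kappa_1\kappa_2}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
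Case~I is unchanged. The normalization and Proposition~\ref{reduce}(i) hold as written for $u,v\in\mathbb R^n$. Thus \eqref{chain} bounds the gain of every vector design by the scalar gain $G^*(U,V^*)$, and equality again forces \eqref{rigid}, which is \eqref{criterion}. Conversely, if \eqref{rigid} holds, then $\langle u/U,Y\rangle$ is the output of the optimal scalar system, so the bound is attained. The scalar design, placed on a line, is feasible and satisfies \eqref{criterion}.
\end{IEEEproof}

Giving each sensor its own channel amounts to $n=2$ and $\langle d_1,d_2\rangle=0$, which violates \eqref{criterion}. So in Cases~II and~III, for every $N_0>0$, every feasible orthogonal design is strictly worse than \eqref{design}. This was observed in simulations in \cite[Sec.~V]{sta24}.

The setting of \cite{sta23} has $n=2$, $p_1=q_1=q_2=1/2$ and $\epsilon_1<\epsilon_2$, so it falls in Case~III with $\Lambda=0$. Both sensors send antipodal signals at full power, and only the angle $\theta$ between the signals is free. By \eqref{criterion}, an angle is optimal if and only if
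\begin{equation*}
\cos\theta=\min\bigg(1,\ \frac{N_0}{4\sqrt{P_1^{\max}P_2^{\max}}}
\ln\frac{1-\epsilon_1-\epsilon_2}{\epsilon_2-\epsilon_1}\bigg).
\end{equation*}
This is the angle that minimizes the upper bound in \cite[eq.~(15)]{sta23}. For the scalar optimum $w$ is odd, so $x^*=0$, and at this angle the detector that takes the sign of $\langle d_1,R\rangle$ achieves $P_e^*$. That detector is the one defining the bound. The minimized bound of \cite{sta23} is therefore the exact optimum, as asked in \cite[Sec.~VI]{sta23}.

\section{Conclusions and Future Work}\label{concl}
The two sensor design problem is equivalent to maximizing $g_0(t_0)+g_1(t_1)$ subject to $|t_1-t_0|\le V$. The three cases of \cite{sta24} correspond to none, one or both of the coefficients $w_{10},w_{11}$ being positive. In the last case each $g_m$ has a peak. The role of Sensor~2 is to shift the effective threshold applied to the signal of Sensor~1, and the best shift is the distance between the peaks. This explains why further power at Sensor~2 is harmful in one dimension.

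Lemma~\ref{shift} applies to any number of sensors, but our reduction uses the sign pattern of the four coefficients $w_{lm}$. A natural next question is for which larger networks the resulting bound can be attained by an additive design.

\end{document}
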